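\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gate}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Admissible Gains of Homogeneous MIMO Observers\\ with Many Outputs Have No Finite Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set of gains that make a filtering homogeneous observer finite-time convergent is studied for linear multi-input multi-output (MIMO) plants with equal observability indices and for a rational negative homogeneity degree. The simplest instance is the multivariable super-twisting algorithm with matrix gains. Once the number of outputs exceeds a (large) absolute constant, this set cannot be described by finitely many linear matrix inequalities (LMIs), nor by any finite formula built from polynomials, exponentials and quantifiers over real variables. For each such plant, testing a given integer gain is PSPACE-hard, and it is undecidable whether a polynomial one-parameter family of gains contains a stabilizing one. These results hold with and without dynamic scaling of the gains. They follow from a simulation theorem: with enough outputs, the gains can be programmed to run any given counter machine.
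\end{abstract}

\section{Introduction}

A Luenberger observer converges if and only if one matrix is Hurwitz. Its stabilizing gains are therefore described exactly by an LMI, and tuning can be posed as an optimization over this description. Homogeneous observers of negative degree \cite{Levant,Andrieu,Perruquetti,Lopez} multiply the same gains by powers of the output error, which yields convergence in a finite time. For them a comparable description is missing.

An exact criterion is known for the scalar super-twisting algorithm \cite{SeeberHorn}. For higher orders or several outputs, the available conditions are sufficient ones. They come from perturbation of a linear observer \cite{Perruquetti}, recursive constructions \cite{Levant,Andrieu,Seeber,Aldana}, LMIs \cite{Lopez,Geromel}, or sums of squares of generalized forms \cite{Zapf}.

Ping, Zimenko, Polyakov and Efimov \cite{Ping} single out the missing characterization of admissible gains as the main obstacle to the use of homogeneous observers. They combine an output filter \cite{Jbara} with a scalar scaling variable and obtain a tuning LMI that is feasible for every observable plant. This leaves the original question open: can \emph{all} admissible gains be described by a better LMI, or by some other finite test? We show that, for MIMO observers with sufficiently many outputs, they cannot.

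Negative results are known for wider classes of systems. Lyapunov stability has no algebraic criterion \cite{Arnold}, and stability of saturated linear systems is undecidable \cite{Blondel}. Recently, undecidability was proven for Lyapunov stability of polynomial vector fields \cite{Korda} and for asymptotic stability of homogeneous polynomial vector fields \cite{Shevchenko}. In these problems one may choose the vector field, or use a separate nonlinearity in each coordinate. Neither is possible here. The plant is linear and fixed, all nonlinear terms are scheduled by a single scalar (the Euclidean norm of the output error, in the static case), and only constant gains may be chosen. Static output feedback design is NP-hard \cite{Lofberg,Ahmadi}, but its set of stabilizing gains is semialgebraic, membership in it is tested in polynomial time, and the design problem is decidable. We prove that the corresponding properties fail for homogeneous observers.

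\medskip
\noindent\textit{Contributions}. For plants with equal observability indices, sufficiently many outputs and a rational negative degree, we prove the following.
\begin{itemize}
\item Any counter machine can be encoded in the gains, so that the observer converges if the machine halts within a given time and diverges if it runs four times longer. The required number of outputs depends only on the machine.
\item The set of admissible gains is not definable in any o-minimal structure. Hence no LMI, bilinear matrix inequality or sum-of-squares program of a fixed size is necessary and sufficient for convergence.
\item For a fixed plant, checking a gain is PSPACE-hard, and the search for an admissible gain along a polynomial curve is undecidable.
\item All this holds for every order, in the continuous and in the sliding mode case, and also for the dynamically scaled observer of \cite{Ping}.
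\end{itemize}
The number of outputs in our construction is large, and we do not try to minimize it. Nothing is claimed about single-output differentiators.

Section 2 states the problem and Section 3 collects the tools. Section 4 explains the construction and presents the results, and Section 5 illustrates the mechanism with two outputs. The proofs are in the Appendix.

\medskip
\noindent\textit{Notation}: $\N=\{0,1,\dots\}$; $\ii$ is the imaginary unit; $\zero$ is a zero vector and $I$ an identity matrix; $|\cdot|$ is the Euclidean norm in $\R^d$ or $\C^d\cong\R^{2d}$, and $\|\cdot\|$ is the induced operator norm; $\lfloor s\rceil^{\alpha}=|s|^{\alpha}\mathrm{sign}(s)$. Differential equations and inequalities hold almost everywhere.

\section{Problem Statement}

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with $y\in\R^k$, $x\in\R^{k(r-1)}$ and $r\ge2$. Assume that the rows of $C,CA,\dots,CA^{r-2}$ form a basis. This means that all observability indices equal $r-1$, and it is the generic situation for these dimensions. For a degree $\nu\in[-1/r,0)$, the filtering homogeneous observer of \cite{Ping} is
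\[
\dot{\hat x}=A\hat x+Bu+L_0(C\hat x-y)+\sigma^{\nu-1}\dn(\ln\sigma)\hat L\psi,\qquad
\dot\psi=C\hat x-y+\sigma^{\nu}\tilde L\psi .
\]
Here $\dn(s)=e^{sG_\dn}$, and the matrices $G_\dn$ and $A_0=A+L_0C$ satisfy $A_0G_\dn=(G_\dn+\nu I)A_0$ and $CG_\dn=(1+\nu)C$.

These identities give $CA_0^jG_\dn=(1+(j+1)\nu)CA_0^j$. The rows of $CA_0^j$, $j\le r-2$, form a basis, so they exhaust the spectrum of $G_\dn$ and $CA_0^{r-1}=0$. In the coordinates $e_1=\psi$ and $e_i=CA_0^{i-2}(\hat x-x)$, $i\geq 2$, the error equation is therefore
\begin{equation}\label{eq:error}
\dot e_i=e_{i+1}-\sigma^{i\nu}L_ie_1,\qquad i=1,\dots,r,\qquad e_{r+1}=\zero .
\end{equation}
The matrices $L_1=-\tilde L$ and $L_i=-CA_0^{i-2}\hat L$ range freely over $\R^{k\times k}$. We call $L=(L_1,\dots,L_r)$ the \emph{gain}. The scaling is either static,
\begin{equation}\label{eq:static}
\sigma=|e_1|,
\end{equation}
or dynamic, with a parameter $\gamma>0$:
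\begin{equation}\label{eq:dynamic}
\sigma=\sqrt{\max\{2\xi,|e_1|^2\}},\qquad
\dot\xi=|e_1^\top\dot e_1|-\gamma\left\lfloor\xi-\tfrac12|e_1|^2\right\rceil^{1+\nu/2}.
\end{equation}
In \cite{Ping} the variable $\sigma$ is smaller by the factor $\sqrt2$, which we absorb in the gain. For $\nu=-1/r$ and $\sigma=0$, the vector $\sigma^{-1}e_1$ takes any value in the closed unit ball. All solutions extend to $[0,\infty)$, since $|\sigma^{i\nu}e_1|\le1+|e_1|$.

The system \eqref{eq:error}, \eqref{eq:static} with $\nu=-1/r$ is the vector form of Levant's differentiator. For $r=2$ it is the multivariable super-twisting algorithm \cite{Nagesh}, with matrix gains and without linear terms:
\begin{equation}\label{eq:STA}
\dot e_1=e_2-L_1\frac{e_1}{|e_1|^{1/2}},\qquad \dot e_2=-L_2\frac{e_1}{|e_1|}.
\end{equation}

\begin{definition}
A gain $L$ is \emph{admissible} if the system \eqref{eq:error}, \eqref{eq:static} is globally uniformly finite-time stable. It is \emph{divergent} if this system has a solution with unbounded $e$. Admissible and divergent pairs $(L,\gamma)$ are defined in the same way for the system \eqref{eq:error}, \eqref{eq:dynamic}.
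\end{definition}

Our goal is to find out, for fixed $k$, $r$ and $\nu$, whether the admissible gains can be described by a finite formula, tested efficiently, or searched for algorithmically.

\section{Preliminaries}

\subsection{Definable sets and counter machines}

An expansion of the ordered field of reals is \emph{o-minimal} if every subset of $\R$ defined by a first-order formula with real parameters is a finite union of points and intervals. A set is called \emph{definable} if it is defined by such a formula in some o-minimal expansion. The real field with the exponential function and all restricted analytic functions is o-minimal \cite{Wilkie,DriesMiller}. So a set is definable whenever it is given by finitely many polynomials, real powers, exponentials, logarithms, inequalities, logical connectives and quantifiers over real variables. In particular, this covers gains parameterized by matrix inequalities with finitely many decision variables.

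A \emph{counter machine} is a finite list of labeled instructions acting on finitely many counters with values in $\N$. An instruction increments a counter, decrements a nonzero counter, branches on whether a counter is zero, or halts. The input $m\in\N$ is placed in the first counter, and the others start at zero. Some counter machine has an undecidable set of halting inputs \cite{Minsky}.

\subsection{Perturbed homogeneous systems}

\begin{definition}\label{def:motion}
Let a vector field $f$ be bounded on the unit sphere and satisfy $f(\lambda\zeta)=\lambda f(\zeta)$ for $\lambda\ge0$. A \emph{$\rho$-motion} of $f$ is a locally absolutely continuous function on an interval $[0,T)$, $T\le\infty$, such that
\[
|\dot\zeta-f(\zeta)|\le\rho|\zeta| .
\]
The field is \emph{$\rho$-stable} if there are $K,\mu>0$ such that $|\zeta(t)|\le Ke^{-\mu t}|\zeta(0)|$ for all $\rho$-motions. It is \emph{$\rho$-unstable} if there is a point from which every $\rho$-motion on $[0,\infty)$ is unbounded.
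\end{definition}

By Gr\"onwall's inequality, a nonzero motion is bounded and separated from zero on bounded time intervals.

\begin{lemma}\label{lem:cone}
Let $P,Q\ge0$ be locally absolutely continuous on $[0,T)$, and let $\mu>0$, $0<\alpha\le1$. Suppose that $\dot P+|\dot Q|\le-\mu P^\alpha$ on the set $\{P>Q\}$. Then there is $t_0\in[0,T]$ such that $P>Q$ and $\dot P\le-\mu P^\alpha$ on $[0,t_0)$, while $P\le Q$ on $[t_0,T)$.
\end{lemma}

Indeed, $P-Q$ does not increase on any interval where it is positive. In our applications $P$ measures the distance to a slow manifold and $Q$ is a small multiple of the size of the slow variable. Before $t_0$, the whole state is dominated by the decaying quantity $P$. After $t_0$, a reduced model is valid. A trajectory that starts on the manifold has $t_0=0$.

\section{Admissible gains of the homogeneous observer}

\subsection{Basic ideas of the construction}\label{sec:ideas}

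Fix a counter machine $\M$. All objects below depend on an input $m\in\N$ and a real number $g\ge m+g_0$. The integer $g_0$ is large and will be increased finitely many times. We are interested in two cases:
\begin{itemize}
\item[(H)] $\M$ halts on the input $m$ within $g$ steps;
\item[(N)] $\M$ does not halt on the input $m$ within $4g$ steps.
\end{itemize}
From now on, $C$ and the constants in $O(\cdot)$ are independent of $(m,g)$. A \emph{power of $g$} has an integer exponent independent of $(m,g)$. A matrix is \emph{tame} if its norm is bounded by a power of $g$, and the real and imaginary parts of its entries are ratios of integer polynomials in $(m,g)$ whose denominators do not vanish in the considered range.

A family of vector fields \emph{simulates} $\M$ if, for some power $\rho$ of $g$, it is $\rho$-stable in case (H) and $\rho$-unstable in case (N). The constants $K,\mu$ of Definition \ref{def:motion} may depend on $(m,g)$. We pass from the machine to the observer through three classes of vector fields.

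\medskip
\noindent\textit{Gated fields.} Let $\zeta=(\zeta_0,\dots,\zeta_d)\in\C^{d+1}$, let $\ell_1,\dots,\ell_J$ be complex linear forms, and put
\begin{equation}\label{eq:gate}
\chi=\frac{|\zeta_0|^2}{|\zeta|^2},\qquad
\beta_l(\zeta)=\frac{\chi^{2l+2}}{1+\chi^{2l+1}|\ell_l(\zeta)|^2/|\zeta|^2}.
\end{equation}
A \emph{gated field} is a finite sum $f(\zeta)=\sum_j\Gamma_j(\zeta)A_j\zeta$, where the $A_j$ are complex matrices and each $\Gamma_j$ is a product of functions $\beta_l$. Repeated factors and empty products are allowed. If $\ell_l$ has large coefficients, then $\beta_l$ is a switch that is on only near the kernel of $\ell_l$. A family of gated fields is tame if the $A_j$ and $\ell_l$ are tame and all other data are fixed.

\begin{lemma}\label{lem:gated}
Every counter machine is simulated by a tame family of gated fields.
\end{lemma}

The direction of $\zeta$ stores the configuration of the machine, which is updated by clocked relaxations as in \cite{Branicky,Graca}. The norm of $\zeta$ decays except near the initial configuration, where it is strongly amplified. A machine that runs for too long is restarted, so it is amplified again and again. A machine that halts is not restarted. This device also handles initial states that encode no configuration.

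\medskip
\noindent\textit{Resonant fields.} Let $\Omega\in\R^{k\times k}$ be a skew-symmetric integer matrix with $e^{2\pi\Omega}=I$, and write $Y_s=e^{s\Omega}Y$. A \emph{resonant field} is
\begin{equation}\label{eq:resonant}
F(Y)=MY+\frac1{2\pi|Y|^2}\int_0^{2\pi}q(Y_s)\,e^{-s\Omega}\Omega NY_s\,ds,\qquad q(Y)=2Y^\top S\Omega Y,
\end{equation}
where $M,N,S\in\R^{k\times k}$, $M\Omega=\Omega M$ and $S=S^\top$. A family of such fields is tame if $M,N,S$ are tame and $\Omega$ is fixed. The field contains only one quadratic form $q$. However, the harmonics of $s\mapsto q(Y_s)$ are independent quadratic forms, and the integral pairs each of them with its own block of $N$. One scalar signal thus provides arbitrarily many multipliers.

\begin{lemma}\label{lem:resonant}
For every counter machine there is $k_0$ such that, for each $k\ge k_0$, the machine is simulated by a tame family of resonant fields in $\R^k$.
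\end{lemma}

\noindent\textit{The observer field.} Let $r=2$ and $a=-1/\nu\ge2$. As in \cite{MorenoOsorio}, put $v=|e_1|^{\nu}e_1$ and $z=e_2$. In the time $d\tau=|e_1|^\nu dt$, the system \eqref{eq:error}, \eqref{eq:static} becomes
\begin{equation}\label{eq:vz}
v'=D(v)(z-L_1v),\qquad z'=-L_2v,\qquad D(v)=I-\frac{vv^\top}{a|v|^2},\quad D(\zero)=I .
\end{equation}
For small $L_2$, the vector $v$ follows $L_1^{-1}z$ with a lag, and the lag contains the logarithmic derivative of $|v|$. This derivative plays the role of $q$.

\begin{lemma}\label{lem:observer}
Let $a\ge2$ be rational. If $\M$ is simulated by a tame family of resonant fields in $\R^k$, then it is simulated by the fields \eqref{eq:vz} with some tame $L_1,L_2\in\R^{k\times k}$ of norm $O(1)$.
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{thm:simulation}
For every counter machine $\M$ there is $k_0$ with the following property. Let $k\ge k_0$, $r\ge2$, and let $\nu\in[-1/r,0)$ be rational. Then there are $g_0\in\N$ and a gain $L(m,g)$, whose entries are polynomials with integer coefficients, such that for all $m\in\N$ and all real $g\ge m+g_0$:
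\begin{itemize}
\item[1)] if $\M$ halts on $m$ within $g$ steps, then $L(m,g)$ is admissible;
\item[2)] if $\M$ does not halt on $m$ within $4g$ steps, then $L(m,g)$ is divergent.
\end{itemize}
\end{theorem}

The dimension depends neither on the input nor on the length of the computation. Therefore, the consequences concern one fixed plant.

\begin{theorem}\label{thm:main}
There is an absolute constant $k_*$ such that the following holds for any fixed $k\ge k_*$, $r\ge2$ and rational $\nu\in[-1/r,0)$.
\begin{itemize}
\item[1)] No definable set contains all admissible gains and no divergent gain. In particular, the set of admissible gains is not definable.
\item[2)] Deciding whether a gain with integer entries, written in binary, is admissible is PSPACE-hard.
\item[3)] No algorithm decides, given a polynomial curve $t\mapsto L(t)$ with integer coefficients, whether $L(t)$ is admissible for some real $t$. No algorithm decides whether $L(t)$ is admissible for all sufficiently large real $t$.
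\end{itemize}
\end{theorem}

For the linear observer ($\nu=0$) all three statements are false, by the Routh--Hurwitz criterion. They become true at every rational negative degree, however close to zero.

The third statement bears on the usual prescription to select a parameter ``sufficiently large''. For general polynomial families, its validity cannot be checked by an algorithm. Even when it is valid, the proof shows that the required size of the parameter has no computable bound. The first statement also limits Lyapunov methods.

\begin{corollary}\label{cor:lyapunov}
Let $k,r,\nu$ be as in Theorem \ref{thm:main}. Let $V(p,e)$ be a definable function of $e$ and of a finite-dimensional parameter $p$. Then there is an admissible gain for which no $V(p,\cdot)$ is a continuous, radially unbounded Lyapunov function of class $C^1$ outside the origin.
\end{corollary}

For example, this applies to generalized forms \cite{Zapf} with any bounded number of terms, even if both their coefficients and their real exponents are free.

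\subsection{Robustness analysis}

The simulation tolerates errors in the output injection. This fact is used to pass to higher orders and to the dynamic scaling. For $a=-1/\nu\ge r$, define the homogeneous norm
\[
H=H(e)=\max_{1\le i\le r}|e_i|^{1/(a-i+1)} .
\]
A \emph{$\rho$-solution} is a locally absolutely continuous function $e$ on $[0,T)$ such that, for almost every $t$, there are $h\ge0$ and $n\in\R^k$, $|n|\le1$, with
\begin{equation}\label{eq:rhosol}
\dot e_i=e_{i+1}-h^{a-i}L_in\quad(1\le i\le r),\qquad
\big|h^a-|e_1|\big|+|h^an-e_1|\le\rho H^a ,
\end{equation}
where $0^0=1$. Every solution of \eqref{eq:error}, \eqref{eq:static} is a $\rho$-solution for all $\rho\ge0$.

\begin{lemma}\label{lem:robust}
Let $k\ge k_0$ with $k_0$ from Lemma \ref{lem:resonant}, let $r\ge2$, and let $a\ge r$ be rational. There are a tame gain $L$ and a power $\rho\le1$ of $g$ such that:
\begin{itemize}
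\item[1)] in case (H), there is $K=K(m,g)$ such that every $\rho$-solution satisfies $H(t)\le KH(0)$ for all $t$, and $H(t)=0$ for $t\ge KH(0)$;
\item[2)] in case (N), there is a point from which every $\rho$-solution on $[0,\infty)$ is unbounded.
\end{itemize}
\end{lemma}

\begin{corollary}\label{cor:dynamic}
In Theorem \ref{thm:simulation} there is also an integer polynomial $\gamma_0(m,g)$, positive in the considered range, such that both conclusions hold for every pair $(L(m,g),\gamma)$ with $\gamma\ge\gamma_0(m,g)$. Theorem \ref{thm:main} remains true with pairs $(L,\gamma)$ in place of gains.
\end{corollary}

Thus, for $k\ge k_*$, neither the LMI of \cite{Ping} nor any finite refinement of it describes the admissible parameters of that observer exactly.

\section{Example}

The resonance behind Lemma \ref{lem:observer} is already visible in \eqref{eq:STA} with two outputs. Take
\[
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
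S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
M=\varsigma I,\qquad N=2\varsigma S,\qquad \varsigma=\pm1 .
\]
Identifying $\R^2$ with $\C$, we have $q(Y)=Y^2+\bar Y^2$ and $\Omega NY=-2\varsigma\bar Y$. So \eqref{eq:resonant} gives $F(Y)=\varsigma Y-2\varsigma Y=-\varsigma Y$. The gains \eqref{eq:gains} constructed in the Appendix are
\[
L_1=(I-2\varsigma\delta S)^{-1},\qquad
L_2=-\big(\delta^3W_0+\delta^6W_0L_1^{-1}W_0+\varsigma\delta^8I\big)L_1,
\]
where $W_0=U\Omega U^{-1}$ and $U=(I+\delta S)L_1$.

By the proofs of Lemmas \ref{lem:observer} and \ref{lem:robust}, for small $\delta>0$ this gain is admissible if $\varsigma=1$ and divergent if $\varsigma=-1$. The linear observer with the same gain is \eqref{eq:vz} with $D\equiv I$. For it, the same computation leaves only the term $MY=\varsigma Y$, so it is unstable if $\varsigma=1$ and stable if $\varsigma=-1$. A single resonance thus reverses the stability of the linear observer in either direction. Theorem \ref{thm:simulation} uses many resonances at once.

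\section{Conclusions}

For plants with equal observability indices and sufficiently many outputs, and for rational negative degrees, the admissible gains of the homogeneous observer have no definable description. Testing them is PSPACE-hard, and searching for them along polynomial curves is undecidable. The conservatism of LMI-based tuning is therefore unavoidable for this class of observers. Three questions are not settled here: the smallest value of $k_*$, the single-output case, and whether admissibility of a single rational gain is decidable at all.

\section{Appendix}

Symbols introduced inside a proof are local to it.

\subsection{The proof of Lemma \ref{lem:gated}}

1) \textit{The program.} Extend $\M$ by a step counter $s$ and a budget $b$. The extended machine starts at a new label $0$, where it loads $m$ into the first counter. After each step of $\M$ it increments $s$ and tests whether $s=b$. If so, it goes to a reset label. There it executes $b\leftarrow s$, clears $s$ and all counters, and returns to the label $0$. The halting label jumps to itself and changes nothing. All labels other than $0$ are positive integers.

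The \emph{registers} are the current label $p$, the counters, $s$, one copy of each of these, and $b$. One step of the extended machine is one pass through a fixed list of assignments
\[
\text{if }\lambda=0\text{ for all }\lambda\in\mathcal G_j,\text{ then }R_j\leftarrow v_j,\qquad j=1,\dots,J_0 .
\]
Here $R_j$ is a register, and $v_j$ is either a constant or a register plus a constant. The constants are fixed integers or $m$. Each guard $\lambda$ is $p$ minus a label, a counter, or $s-b$.

The first part of the list is guarded by the value of $p$. It reads the originals and writes the new values into the copies, and into $b$ at the reset. A branch first writes one successor label into the copy of $p$, and then overwrites it under one more guard. The second part of the list has no guards and transfers the copies to the originals. No assignment reads its own target, either in $v_j$ or in a guard. The register $b$ never occurs in any $v_j$.

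The \emph{ideal run} executes this list cyclically, starting with $b=b^0\in\C$ and all other registers zero. We use it in two situations.
\begin{itemize}
\item In case (H), with $|b^0-3g|\le g$. Then $s\le g$, so $|s-b^0|\ge g$ and no reset occurs. After the first pass, $p\ge1$ forever.
\item In case (N), with $b^0$ an integer nearest to $3g$. Then the run is periodic, and a period consists of $O(g)$ passes.
\end{itemize}
In both situations all registers are $O(g)$, and each guard either vanishes or has modulus at least $1$.

\medskip
2) \textit{The vector field.} Let $w\in\C^d$ consist of the registers and a clock $c$. For $\zeta_0\ne0$ set $w=g^5(\zeta_1,\dots,\zeta_d)/\zeta_0$. An affine function $\lambda(w)$ defines the linear form $\zeta_0\lambda(w)$. Number the finitely many forms used below as $\ell_1,\dots,\ell_J$, and denote the gate \eqref{eq:gate} of $\lambda$ by $\gate\lambda$. It vanishes for $\zeta_0=0$. Otherwise $\gate\lambda=(\chi^{-2l-2}+|\lambda|^2)^{-1}$ with $\chi^{-1}=1+g^{-10}|w|^2$. Hence
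\begin{equation}\label{eq:bump}
\gate\lambda\le\frac1{1+|\lambda|^2}\ \text{ always},\qquad
\gate\lambda=\frac{1+O(g^{-8})}{1+|\lambda|^2}\ \text{ if }|w|=O(g).
\end{equation}

The points $c_j=(1+\ii j)/(1-\ii j)$ lie on the unit circle, with increasing arguments in $[\pi/2,\pi)$. Consider
\begin{equation}\label{eq:machine}
\dot c=(\ii-1+2\gate c)c,\qquad
\dot R=g^2\sum_{j:\,R_j=R}\Gamma_j\,(v_j-R),\qquad
\Gamma_j=\Big(\gate{g(c-c_j)}\prod_{\lambda\in\mathcal G_j}\gate{g\lambda}\Big)^5 ,
\end{equation}
where $R$ runs over the registers. Together with $\dot\zeta_0=0$, these equations define a tame gated field $f_0$ with $|f_0(\zeta)|\le Cg^2|\zeta|$. Put
\[
f(\zeta)=f_0(\zeta)+(g^7\Gamma_0-g^3)\zeta,\qquad
\Gamma_0=\Big(\gate{g^2(c-1)}\,\gate{b-3g}\prod_{R\ne b}\gate{g^2R}\Big)^5 .
\]
Every nonzero $g^{-12}$-motion of $f$ satisfies
\begin{equation}\label{eq:growth}
\tfrac d{dt}\ln|\zeta|=g^7\Gamma_0-g^3+O(g^2).
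\end{equation}
The radial term does not affect $w$. So, as long as $|w|=O(g)$, the motion satisfies \eqref{eq:machine} with an additive error $O(g^{-7})$.

Let $\mathcal N$ be the set of $\zeta$ with $\zeta_0\neq0$, $|c-1|\le1/g$, $|b-3g|\le g$ and $|R|\le1/g$ for all $R\ne b$. It is closed in $\C^{d+1}\setminus\{\zero\}$. By \eqref{eq:bump}, $\Gamma_0\le1$ everywhere and $\Gamma_0\le g^{-10}$ outside $\mathcal N$.

\medskip
3) \textit{Tracking of the ideal run.} Let a motion start in $\mathcal N$, and let $b^0=b(0)$ fall under one of the two situations of step 1. We argue up to the first time at which a coordinate of $w$ exceeds the bound on the ideal registers by $2$. The estimates below show that this time is not reached while the tracking lasts.

The clock obeys
\[
\dot c=\Big(\ii+\frac{1-|c|^2}{1+|c|^2}\Big)c+O(g^{-7}).
\]
Thus $\big||c|-1\big|\le\max\{\big||c(0)|-1\big|,Cg^{-7}\}$, and $\arg c$ grows at the rate $1+O(g^{-7})$. Cut the circle at $1$ and at a fixed point between each $c_j$ and $c_{j+1}$. This divides time into \emph{windows}, one for each executed assignment. We let the first window begin at $t=0$.

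Suppose that at the beginning of a window for the assignment $j$, all registers are within $2/g$ of their ideal values. In this window $\Gamma_{j'}=O(g^{-10})$ for every other assignment $j'$, so each of them contributes $O(g^2g^{-10}g)=O(g^{-7})$ to \eqref{eq:machine}. Hence all registers except $R_j$ change by $O(g^{-7})$. The same is then true for $v_j$ and for the guards in $\mathcal G_j$. There are two possibilities.

If some guard is nonzero in the ideal run, then its actual modulus is at least $1/2$. So $\Gamma_j=O(g^{-10})$, and $R_j$ also changes by $O(g^{-7})$.

Otherwise all guards are $O(1/g)$. Then $\Gamma_j\ge1/C$ during a time at least $1/g$, when the clock passes $c_j$. So $\int g^2\Gamma_j\,dt\ge g/C$ over the window. If $\bar v$ is the value of $v_j$ at the beginning of the window, then
\[
\dot R_j=g^2\Gamma_j\,\big(\bar v+O(g^{-7})-R_j\big)+O(g^{-7}).
\]
By variation of constants, $R_j$ stays within $O(g^{-7})$ of the segment joining its old value to $\bar v$. It ends within $O(g^{-7})+O(ge^{-g/C})=O(g^{-7})$ of $\bar v$.

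Since $v_j$ contains at most one register, with coefficient $1$, each window increases the largest register error by at most $Cg^{-7}$. The initial error is at most $1/g$. So the error at the beginning of the windows stays below $2/g$ for at least the time $g^5$.

\medskip
4) \textit{Case (H).} A pass lasts less than $7$ time units. If a motion is in $\mathcal N$ at a time $t_1$, then step 3 gives $\mathrm{Re}\,p\ge1/2$ on $[t_1+7,t_1+g^5]$, so the motion is outside $\mathcal N$ on this interval. Therefore any motion spends at most the time $7(1+tg^{-5})$ in $\mathcal N$ during $[0,t]$. By \eqref{eq:growth},
\[
\ln\frac{|\zeta(t)|}{|\zeta(0)|}\le7g^7+(Cg^2-g^3)t\le7g^7-t .
\]
So $f$ is $g^{-12}$-stable.

\medskip
5) \textit{Case (N).} Start with $\zeta_0=1$, $c=1$ and the registers at their ideal initial values. A period has $O(g)$ windows, so the errors remain $O(g^{-6})$ during it. Its last pass overwrites all registers other than $b$ with zeros, leaving errors $O(g^{-7})$ regardless of the previous ones. It overwrites $b$ with $s$, leaving an error $O(g^{-6})$. The old error of $b$ is not inherited, because $b$ occurs in no $v_j$. Consequently the same bounds hold in all periods.

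During the first $g^{-2}$ time units of each period we have $|g^2(c-1)|\le2$, $|b-3g|\le1$ and $|g^2R|\le1$ for $R\ne b$. So $\Gamma_0\ge1/C$ there. By \eqref{eq:growth}, each period increases $\ln|\zeta|$ by at least $g^5/C-Cg^4\ge1$. So $f$ is $g^{-12}$-unstable. \qed

\subsection{The proof of Lemma \ref{lem:resonant}}

Let $f=\sum_j\Gamma_jA_j\zeta$ be the field of Lemma \ref{lem:gated}. We compute the vectors $\Gamma_j\zeta$ by a network of fast filters.

\medskip
1) \textit{The network.} Let $\theta$ be a small power of $g$, to be chosen later. The state is $Y=(\zeta,\theta\eta)$, where $\eta$ consists of blocks in $\C^{d+1}$. Each block has an integer \emph{frequency}, and $\zeta$ has frequency $1$. The first $J$ blocks are $\eta_1,\dots,\eta_J$. With $\eta_0=\zeta$ and $\ell_0(\zeta)=\zeta_0$, define
\[
q_l=\frac{\zeta_0\,\ell_l(\eta_l)}{|Y|^2},\qquad l=0,\dots,J .
\]
Note that $|q_0|\le1$. The network is a sequence of \emph{stages}. The input $u_{\rm in}$ of a stage is $\zeta$ or a block of an earlier stage. If it has frequency $\omega$, the stage is one of the following:
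\[
\begin{array}{lll}
\text{(a)}&\theta\dot u=-u+q_0u_{\rm in},&\text{frequency }\omega+2;\\[1mm]
\text{(b)}&\theta\dot u=-u+\bar q_0u_{\rm in},&\text{frequency }\omega-2;\\[1mm]
\text{(c)}&\theta\dot u=-u-\bar q_lu^++u_{\rm in},\quad\theta\dot u^+=-u^++q_lu,&\text{frequencies }\omega,\ \omega+2l+2 .
\end{array}
\]
A star denotes the \emph{rest value} of a variable. This is its equilibrium value when $\zeta$ is frozen and $|Y|$ is replaced by $|\zeta|$ in all $q_l$. For $\zeta=\zero$ the rest values are set to zero.

The block $\eta_l$ is obtained from $\eta_{l-1}$ by a stage (a). So it has frequency $2l+1$, and
\[
|q_0^*|=\chi,\qquad \eta_l^*=(q_0^*)^l\zeta,\qquad |q_l^*|^2=\chi^{2l+1}|\ell_l(\zeta)|^2/|\zeta|^2 .
\]
At rest, a stage (a) followed by a stage (b) multiplies the input by $\chi^2$, and a stage (c) gives $u^*=u^*_{\rm in}/(1+|q_l^*|^2)$. Hence $l+1$ such pairs and one stage (c) multiply a block of frequency $1$ by $\beta_l$. Repeating this, we obtain for each $j$ a block $u^{(j)}$ of frequency $1$ with the rest value $\Gamma_j(\zeta)\zeta$. For an empty product, $u^{(j)}=\zeta$. We close the network by
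\[
\dot\zeta=\sum_jA_ju^{(j)} .
\]
All frequencies are positive. The real dimension $k_0$ of the network depends only on $\M$. If $k>k_0$, we add one real stage $\theta\dot u=-u$ of dimension $k-k_0$ and frequency $0$.

\medskip
2) \textit{The network is a resonant field.} It has the form
\begin{equation}\label{eq:network}
\dot Y=MY+\sum_{l=0}^J\big(q_lN_l^++\bar q_lN_l^-\big)Y .
\end{equation}
The matrices are tame and complex linear on the complex blocks. The matrix $M$ preserves frequencies. The matrices $N_l^\pm$ shift them by $\pm(2l+2)$ and do not involve the real stage. Let $\Omega$ multiply a block of frequency $\omega$ by $\ii\omega$. Then $M\Omega=\Omega M$, and
\[
q_l(Y_s)=e^{\ii(2l+2)s}q_l(Y),\qquad e^{-s\Omega}N_l^\pm e^{s\Omega}=e^{\mp\ii(2l+2)s}N_l^\pm .
\]
Since $\Omega$ is invertible on the complex blocks, there are tame $N$ and $S=S^\top$ with
\[
\Omega N=\sum_l(N_l^++N_l^-),\qquad Y^\top SY=\sum_l\frac{\mathrm{Im}\big(\zeta_0\ell_l(\eta_l)\big)}{l+1}.
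\]
Then $q(Y)=\frac d{ds}Y_s^\top SY_s\big|_{s=0}=|Y|^2\sum_l(q_l+\bar q_l)$. By orthogonality of the harmonics, the field \eqref{eq:resonant} coincides with \eqref{eq:network}.

\medskip
3) \textit{The network follows its rest values.} The rest value of each stage is positively homogeneous in $\zeta$ and has norm at most $|\zeta|$. It is globally Lipschitz, with a constant bounded by a power of $g$ that does not depend on $\theta$. Indeed, the $q_l^*$ are polynomials with tame coefficients on the unit sphere, and the functions $1/(1+|q|^2)$ and $q/(1+|q|^2)$ have bounded derivatives.

Number the stages from $1$ to $J_1$. Let $\Delta_j$ be the distance of the state of the stage $j$ from its rest value, and $\Delta=\sum_j\Delta_j$. Then $|\eta|\le\Delta+C|\zeta|$. From
\[
q_l-q_l^*=\frac{\zeta_0\,\ell_l(\eta_l-\eta_l^*)}{|Y|^2}-q_l^*\,\frac{\theta^2|\eta|^2}{|Y|^2}
\]
we obtain the global bound
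\[
|q_l-q_l^*|\,|\zeta|\le\|\ell_l\|\big(|\eta_l-\eta_l^*|+\theta|\eta|\big).
\]
Consider a $\theta$-motion of \eqref{eq:network}, and subtract the rest equations from the equations of each stage. In (a) and (b) we use $|q_0|\le1$. In (c), the map $(u,u^+)\mapsto(-\bar q_lu^+,q_lu)$ is skew-Hermitian, so its action on the deviation does not contribute to $\dot\Delta_j$. All terms containing $q_l-q_l^*$ are covered by the last bound, and $\eta_l$ precedes every stage (c). Therefore, for some power $\Lambda\ge1$ of $g$ independent of $\theta$,
\begin{gather*}
\theta\dot\Delta_j\le-\Delta_j+\Lambda\sum_{i<j}\Delta_i+\Lambda\theta(\Delta+|\zeta|),\\
|\dot\zeta|\le\Lambda(\Delta+|\zeta|),\qquad |\dot\zeta-f(\zeta)|\le\Lambda(\Delta+\theta|\zeta|).
\end{gather*}
Put $P=\sum_j(4\Lambda)^{-j}\Delta_j$, $Q=\sqrt\theta\,|\zeta|$ and $\Lambda_1=(4\Lambda)^{J_1}$, so that $\Delta\le\Lambda_1P$. On the set $\{P>Q\}$,
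\[
\theta(\dot P+|\dot Q|)\le-\tfrac23P+2\Lambda\theta(\Delta+|\zeta|)\le\big(-\tfrac23+2\Lambda\Lambda_1\theta+2\Lambda\sqrt\theta\big)P .
\]
Choose $\theta$ so small that the right-hand side is at most $-P/2$ and $\Lambda(\Lambda_1\sqrt\theta+\theta)\le g^{-12}$.

Now Lemma \ref{lem:cone} applies. Before $t_0$, the norm $|Y|$ is comparable with $P$, with constants depending on $(m,g)$, and so it decays exponentially. After $t_0$, the function $\zeta$ is a $g^{-12}$-motion of $f$ and $|\zeta|\le|Y|\le C|\zeta|$. Thus \eqref{eq:network} is $\theta$-stable in case (H). In case (N), take the unstable initial point of $f$ and put all stages at rest. Then $t_0=0$, so \eqref{eq:network} is $\theta$-unstable. \qed

\subsection{The proof of Lemma \ref{lem:observer}}

1) \textit{The gains.} Let $F$ in \eqref{eq:resonant} simulate $\M$ with the tolerance $\rho$. Let a power $\Lambda\ge1$ of $g$ bound the norms of $M,N,S$. For a small power $\delta$ of $g$ and $\epsilon=\delta^3$, define
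\begin{equation}\label{eq:gains}
\begin{gathered}
T=I+\delta S,\qquad V=I-(a-1)\delta N,\qquad U=TV^{-1},\qquad R=TU^{-1},\\
W_0=U\Omega U^{-1},\qquad W_1=W_0RW_0+\delta^2UMU^{-1},\\
L_1=R^{-1},\qquad L_2=-\epsilon(W_0+\epsilon W_1)L_1 .
\end{gathered}
\end{equation}
We take $\delta\Lambda$ so small that $T,V,U,R$ and their inverses are within $1/6$ of $I$. Then all these matrices are tame and have norm $O(1)$. The constants below do not depend on $\delta$. Since $\frac12I\preceq D(v)\preceq I$, we have $x^\top L_1D(v)x\ge|x|^2/3$ for all $x$ and $v$.

\medskip
2) \textit{The lag.} Consider an $\epsilon^3$-motion of \eqref{eq:vz}, and put $w=z-L_1v$. Then $v=R(z-w)$ and
\[
v'=D(v)w+O\big(\epsilon^3(|w|+|z|)\big),\qquad
z'=\epsilon(W_0+\epsilon W_1)(z-w)+O\big(\epsilon^3(|w|+|z|)\big).
\]
Define
\[
w^*(z)=\epsilon D(Rz)^{-1}RW_0z=\epsilon RW_0z+\frac{\epsilon}{a-1}\,\frac{(Rz)^\top RW_0z}{|Rz|^2}\,Rz,\qquad w^*(\zero)=\zero .
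\]
This function is globally Lipschitz with a constant $O(\epsilon)$, and $L_1D(Rz)w^*=\epsilon W_0z$. Moreover, $\|D(v)-D(Rz)\|\,|z|\le C|w|$ for all $v$ and $z$. Since $w'=z'-L_1v'$, we obtain globally
\[
(w-w^*)'=-L_1D(v)(w-w^*)+O(\epsilon|w|+\epsilon^2|z|).
\]
So $P=|w-w^*|$ satisfies $P'\le-P/4+C_1\epsilon^2|z|$ for a constant $C_1>0$. Also $|z'|\le C\epsilon(P+|z|)$. With $Q=8C_1\epsilon^2|z|$ it follows that $P'+|Q'|\le-P/16$ on $\{P>Q\}$.

By Lemma \ref{lem:cone}, the motion decays exponentially until it enters the set $\{P\le Q\}$, where it then stays. In this set $w=w^*+O(\epsilon^2|z|)$.

Put $X=U^{-1}z$. Then $Rz=TX$, $RW_0z=T\Omega X$ and $U^{-1}W_0Rz=\Omega VX$. Substituting $w$ into the equation for $z$, the term $W_0RW_0$ cancels, and we get
\begin{gather*}
X'=\epsilon\Omega X+\epsilon^2G(X)+O(\epsilon^3|X|),\\
G(X)=\delta^2MX+\varphi(X)\Big(\delta\Omega N-\frac{\Omega}{a-1}\Big)X,\qquad
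\varphi(X)=\frac{(TX)^\top T\Omega X}{|TX|^2}.
\end{gather*}
The field $G$ is smooth outside the origin and globally Lipschitz with a constant $O(1)$.

\medskip
3) \textit{Averaging.} Let $G_s(X)=e^{-s\Omega}G(X_s)$, and let $\bar G$ be its mean over $s\in[0,2\pi]$. The function $\varphi(X_s)=\frac d{ds}\ln|TX_s|$ has zero mean. So the term $\Omega/(a-1)$ makes no contribution to $\bar G$. Since $X^\top\Omega X=0$, we also have $\varphi(X)=\delta q(X)/|X|^2+O(\delta^2\Lambda^2)$. Hence
\[
\bar G(X)=\delta^2F(X)+O(\delta^3\Lambda^3|X|).
\]
Let $s=\epsilon(\tau-\tau_0)$, where $\tau_0$ is the time of entry into $\{P\le Q\}$. We apply the standard averaging transformation \cite{Sanders}:
\[
Z=e^{-s\Omega}X,\qquad Y=Z-\epsilon\int_0^s\big(G_{s'}(Z)-\bar G(Z)\big)\,ds' ,
\]
where $Z$ is frozen under the integral. The integral is $2\pi$-periodic in $s$, vanishes at $Z=\zero$, and is Lipschitz in $Z$ with a constant $O(1)$. From $dZ/ds=\epsilon G_s(Z)+O(\epsilon^2|Z|)$ we obtain
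\[
\frac{dY}{ds}=\epsilon\bar G(Y)+O(\epsilon^2|Y|)=\epsilon\delta^2\big(F(Y)+O(\delta\Lambda^3|Y|)\big).
\]
Choose $\delta$ with $C\delta\Lambda^3\le\rho$. Then $Y$ is a $\rho$-motion of $F$ in the time $\epsilon\delta^2s$, and $|Y|$ is comparable with $|(v,z)|$.

In case (H), the field \eqref{eq:vz} is therefore $\epsilon^3$-stable. In case (N), let $Y^0$ be the unstable initial point of $F$, and start from $z=UY^0$, $v=R(z-w^*(z))$. Then $\tau_0=0$ and $Y(0)=Y^0$, so the field is $\epsilon^3$-unstable. \qed

\subsection{The proof of Lemma \ref{lem:robust}}

For $h,\tilde h\ge0$ and $|n|,|\tilde n|\le1$, let $d_b=|h^b-\tilde h^b|+|h^bn-\tilde h^b\tilde n|$. Then
\begin{equation}\label{eq:holder}
d_{b'}\le4\,d_b^{\,b'/b},\qquad0<b'\le b .
\end{equation}
Indeed, $|h^{b'}-\tilde h^{b'}|\le d_b^{\,b'/b}$. Also $h^b|n-\tilde n|\le d_b$, which gives $h^{b'}|n-\tilde n|\le2d_b^{\,b'/b}$.

We prove the lemma for $r=2$ and then pass from $(r,a)$ to $(r+1,a+1)$. Starting from $(2,a-r+2)$, this covers all cases.

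\medskip
1) \textit{The case $r=2$.} Take the gain given by Lemmas \ref{lem:resonant} and \ref{lem:observer}. Consider a $\rho$-solution with small $\rho$ on an interval where $e\ne\zero$. Put $\tilde h=|e_1|^{1/a}$, $v=|e_1|^{-1/a}e_1$ and $z=e_2$. Then $H^{a-1}=\max\{|v|,|z|\}$ and $h\le2H$. By \eqref{eq:rhosol}, \eqref{eq:holder} and $a\ge2$,
\[
|h^{a-1}n-v|+|\tilde hh^{a-2}n-v|\le C\rho^{1/a}H^{a-1}.
\]
If $e_1(t_1)=\zero$, then $|\dot e_1-e_2(t_1)|\le|e_2(t_1)|/2$ near $t_1$. Thus the zeros of $e_1$ are isolated and $1/\tilde h$ is locally integrable. The time change $d\tau=dt/\tilde h$ is therefore well defined, and
\[
v'=D(v)(z-L_1h^{a-1}n),\qquad z'=-L_2\tilde hh^{a-2}n .
\]
So $(v,z)$ is a $C\rho^{1/a}$-motion of \eqref{eq:vz}. Choose the power $\rho$ so that Lemma \ref{lem:observer} applies to it.

In case (H), on any interval $[t_1,t_2)$ where $e\neq\zero$, we have $H\le K_1e^{-\mu\tau}H(t_1)$ for some $K_1,\mu>0$, with $\tau$ counted from $t_1$. Hence $t_2-t_1=\int\tilde h\,d\tau\le K_1H(t_1)/\mu$. Letting $t_1$ decrease to a zero of $e$ shows that a solution cannot leave the origin. This proves 1).

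In case (N), start from the point that corresponds to the unstable initial point of \eqref{eq:vz}. Let $[0,t_2)$ be the maximal interval where $e\ne\zero$. Suppose that $\tau$ is bounded on it. Then $H$ lies between two positive constants and $t_2=\int\tilde h\,d\tau$ is finite, which contradicts maximality. So $\tau$ covers $[0,\infty)$, and $e$ is unbounded.

\medskip
2) \textit{Raising the order.} This step is a quantitative form of the recursion in \cite{Levant,Andrieu}. Let $L$ and $\rho$ be given for $(r,a)$. Let $H$ still denote the homogeneous norm of $(e_1,\dots,e_r)$. For a large power $\kappa$ of $g$, consider the gain of order $r+1$
\[
\big(\kappa^{\frac a{a+1}}I,\ \kappa^{\frac{a-1}{a+1}}L_1,\ \dots,\ \kappa^{\frac{a-r}{a+1}}L_r\big).
\]
Since $a$ is rational, there are arbitrarily large powers $\kappa$ for which this gain is tame.

Take a $(\rho'/\kappa)$-solution for this gain and the weight $a+1$, where $\rho'\le 1$. Write it as $(e_0/\kappa,e_1,\dots,e_r)$, and multiply its variable $h$ by $\kappa^{1/(a+1)}$. Then $e_1,\dots,e_r$ satisfy the differential equations in \eqref{eq:rhosol}, and
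\[
\dot e_0=\kappa(e_1-h^an),\qquad
\big|h^{a+1}-|e_0|\big|+|h^{a+1}n-e_0|\le\rho'\big(|e_0|+H^{a+1}\big).
\]
Let $\alpha=a/(a+1)$, $\phi(x)=|x|^{\alpha-1}x$ and $e^*=\phi^{-1}(e_1)=|e_1|^{1/a}e_1$. Put
\[
P=|e_0-e^*|,\qquad Z=P+H^{a+1},\qquad Q=\varrho H^{a+1},
\]
where $\varrho\le1$ is a power of $g$ with $4(6\varrho)^\alpha\le\rho$. We have $|e_0|,|e^*|\le Z$ and $h^{a+1}\le3Z$. The equations for $e_1,\dots,e_r$ then give
\[
|\dot e^*|+\big|\tfrac d{dt}H^{a+1}\big|\le\Lambda Z^\alpha ,
\]
where $\Lambda$ is a power of $g$ independent of $\kappa$ and $\rho'$.

By \eqref{eq:holder}, $|h^an-\phi(e_0)|\le8(\rho'Z)^\alpha$. The Jacobian of $\phi$ is symmetric and bounded below by $\alpha|x|^{\alpha-1}I$, so $(e_0-e^*)^\top(\phi(e_0)-\phi(e^*))\ge\alpha Z^{\alpha-1}P^2$. On $\{P>Q\}$ we have $P\ge\varrho Z/2$, and therefore
\[
\dot P+|\dot Q|\le\big(-\tfrac12\kappa\alpha\varrho+8\kappa(\rho')^\alpha+\Lambda\big)Z^\alpha\le-P^\alpha ,
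\]
provided that the powers $\rho'$ and $\kappa$ satisfy $(\rho')^\alpha\le\alpha\varrho/32$ and $\kappa\ge4(\Lambda+1)/(\alpha\varrho)$.

Apply Lemma \ref{lem:cone}. It gives $t_0\le(a+1)P(0)^{1/(a+1)}$, and $Z\le2P(0)/\varrho$ before $t_0$. After $t_0$ we have $Z\le2H^{a+1}$. Since $\rho'\le\varrho$, it follows that
\[
\big|h^{a+1}-|e^*|\big|+|h^{a+1}n-e^*|\le2\rho'Z+2P\le6\varrho H^{a+1}.
\]
By \eqref{eq:holder} and the choice of $\varrho$, the function $(e_1,\dots,e_r)$ is then a $\rho$-solution of order $r$. This proves 1) for the order $r+1$. For 2), take the unstable initial point of order $r$ and $e_0=e^*$, so that $t_0=0$. \qed

\subsection{The proof of Theorem \ref{thm:simulation}}

The tame gain of Lemma \ref{lem:robust} is admissible in case (H) and divergent in case (N). It remains to clear the denominators. For $c>0$, the substitution
\begin{equation}\label{eq:scaling}
e_i(t)\mapsto c^{i-1}e_i(ct),\qquad\xi(t)\mapsto\xi(ct),\qquad L_i\mapsto c^iL_i,\qquad\gamma\mapsto c\gamma
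\end{equation}
maps solutions to solutions, for both scalings \eqref{eq:static} and \eqref{eq:dynamic}. So it preserves admissibility and divergence. Let $c(m,g)$ be the square of the product of all denominators in $L$. Then $c>0$ in the considered range, and the entries of $c^iL_i$ are integer polynomials. \qed

\subsection{The proof of Theorem \ref{thm:main}}

We use three fixed machines. Let $k_*$ be the largest of their numbers $k_0$.

1) Take a machine that halts within $O(m+1)$ steps if $m$ is even, and never halts if $m$ is odd. For a large integer $C$, the polynomial curve $t\mapsto L(t,C(t+1))$ is admissible at all even $t\in\N$ and divergent at all odd $t\in\N$. Suppose that a definable set contains all admissible gains and no divergent gain. Its preimage under the curve is a definable subset of $\R$ that contains all even natural numbers and no odd one. Such a set is not a finite union of points and intervals, which is a contradiction.

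2) The language of true quantified Boolean formulas is PSPACE-complete and is decided by a Turing machine in linear space \cite[Section 8.3]{Sipser}. On words of length $l$ this machine makes $2^{O(l)}$ steps. Encode a binary word by the integer $m<2^{l+1}$ obtained by prefixing the digit $1$. A counter machine can store the two halves of the tape as integers of size $2^{O(l)}$. It performs one Turing step by multiplications and divisions by a constant, which take $2^{O(l)}$ counter steps \cite{Minsky}. Let it halt upon acceptance and loop upon rejection.

For a large integer $C$ and $g=2^{C(l+1)}$, Theorem \ref{thm:simulation} shows that the word is accepted if and only if $L(m,g)$ is admissible. The entries of this gain are values of fixed integer polynomials. They have $O(l+1)$ bits and are computable in polynomial time.

3) Take a machine with an undecidable set of halting inputs. Given $m$, form the curve $t\mapsto L(m,m+g_0+t^2)$. If the machine halts on $m$, the curve is admissible for all sufficiently large $t$. Otherwise it is divergent for every real $t$. So either algorithm would decide halting. Furthermore, admissibility at $t$ forces the machine to halt within $4(m+g_0+t^2)$ steps. Hence a computable bound on the required value of $t$ would decide halting as well. \qed

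\subsection{The proof of Corollary \ref{cor:lyapunov}}

Consider the set of gains for which some $V(p,\cdot)$ is continuous, radially unbounded, of class $C^1$ outside the origin, and has a nonpositive derivative along \eqref{eq:error}, \eqref{eq:static} there. The right-hand side of this system is semialgebraic, since $\nu$ is rational. All the listed conditions are first-order, so the set is definable. It contains no divergent gain. By Theorem \ref{thm:main}, it misses an admissible one. \qed

\subsection{The proof of Corollary \ref{cor:dynamic}}

Take $L$ and $\rho$ from Lemma \ref{lem:robust}. A solution of \eqref{eq:error}, \eqref{eq:dynamic} satisfies the differential equations in \eqref{eq:rhosol} with $h^a=\sigma$, $h^an=e_1$ and $|n|\le1$. Put
\[
P=\big|\xi-\tfrac12|e_1|^2\big|,\qquad Q=\tfrac12\rho^2H^{2a},\qquad Z=P+H^{2a},\qquad\alpha=1-\tfrac1{2a}=1+\tfrac\nu2 .
\]
We have $0\le\sigma-|e_1|\le\sqrt{2P}$ and $h^{2a}\le2Z$. Hence, for some power $\Lambda$ of $g$ independent of $\gamma$,
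\[
2|e_1^\top\dot e_1|+\big|\tfrac d{dt}H^{2a}\big|\le\Lambda Z^\alpha .
\]
On $\{P>Q\}$ we have $Z\le3P/\rho^2$. So \eqref{eq:dynamic} gives
\[
\dot P+|\dot Q|\le-\gamma P^\alpha+\Lambda Z^\alpha\le-P^\alpha\qquad\text{if }\gamma\ge1+3\Lambda/\rho^2 .
\]
Lemma \ref{lem:cone} yields $t_0\le2aP(0)^{1/(2a)}$, and $Z\le3P(0)/\rho^2$ before $t_0$. After $t_0$, the function $e$ is a $\rho$-solution and $|\xi|\le H^{2a}$.

In case (H), the pair $(L,\gamma)$ is therefore admissible. In case (N), take the unstable initial point for $e$ and $\xi(0)=|e_1(0)|^2/2$. Then $t_0=0$, and the pair is divergent. After the substitution \eqref{eq:scaling}, the first claim follows with the integer polynomial $\gamma_0=c\,(1+3\Lambda/\rho^2)$. The proof of Theorem \ref{thm:main} now applies to the polynomial map $(L,\gamma_0)$ without changes. \qed

\end{document}
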